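# Stationary points of the natural merit function for the General Linear Complementarity Problem: from row sufficient matrices to $P_0\cap Q_0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandes, Friedlander, Guedes and Júdice proved that the stationary points of a bound constrained merit function solve a feasible General Linear Complementarity Problem (GLCP) when its matrix $M$ is row sufficient and its coupling matrix $R$ is zero. We remove both restrictions for the functions of their family with inner exponent $g>1$, which include the natural merit function. The conclusion holds for all feasible data if and only if $\left[\begin{smallmatrix}M&0\\R&0\end{smallmatrix}\right]\in P_0\cap Q_0$.

For this class we bound the complementarity error on bounded sets by a power of the projected gradient. The exponent is optimal among bounds that are uniform in the right-hand side. We also show, using the recent proof of Stone's conjecture, that no continuously differentiable merit function with a weak level-boundedness property covers a larger class.

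**Keywords:** Linear complementarity problems, merit functions, $P_0$-matrices, $Q_0$-matrices, box constrained optimization.

## 1 Introduction

Let $M$, $N$, $R$ and $S$ be matrices of orders $n\times n$, $n\times l$, $m\times n$ and $m\times l$, and let $q\in\mathbb R^n$ and $p\in\mathbb R^m$. The GLCP asks for a vector $x=(z,w,y,v)$ with

$$w=q+Mz+Ny,\qquad v=p+Rz+Sy,\qquad x\ge 0, \tag{1}$$

$$z^Tw=0. \tag{2}$$

We abbreviate the equations in (1) to $Ax=b$, where $Ax=(w-Mz-Ny,\ v-Rz-Sy)$ and $b=(q,p)$. The problem is *feasible* if the set $\mathcal K$ defined by (1) is nonempty. The case $l=m=0$ is the Linear Complementarity Problem $\mathrm{LCP}(q,M)$.

Fernandes, Friedlander, Guedes and Júdice [8], extending [9, 14], studied for $R=0$ the program

$$\text{(NLP)}\qquad \min_{x\ge0}\ f(x)=\|Ax-b\|^2+\psi(x),\qquad \psi(x)=\Big(\sum_{i=1}^n(z_iw_i)^g\Big)^h, \tag{3}$$

where $g,h\ge1$ and $gh>1$. The choice $g=2$, $h=1$ gives the *natural merit function*. Their main theorem says that every stationary point of NLP solves a feasible GLCP when $M$ is row sufficient (RS). This means that $\theta_i(M^T\theta)_i\le0$ for all $i$ forces all these products to vanish. Some condition on $R$ is to be expected, since the GLCP is NP-hard even for positive semidefinite $M$ [13].

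Andreani and Martínez [4] and Solodov [15] obtained related theorems for the extended LCP, under hypotheses of the row sufficiency type studied by Gowda [10]. Nonlinear problems are treated in [3], and a recent least squares formulation is shown to be exact for $P$-matrices in [16]. Regularity conditions that must be checked at the stationary point itself appear in [6, 14]. For the LCP, the stationary points of the Fischer–Burmeister merit function are solutions whenever $M\in P_0$ [7], but that function may have no stationary point.

A square matrix is in $P_0$ if its principal minors are nonnegative. It is in $Q_0$ if every feasible LCP with this matrix is solvable. The class $P_0\cap Q_0$ was characterized by Aganagić and Cottle [2], and it properly contains the RS matrices [5]. Put

$$B=\begin{bmatrix}M&0\\R&0\end{bmatrix}\in\mathbb R^{(n+m)\times(n+m)}. \tag{4}$$

Then $B\in P_0$ exactly when $M\in P_0$. The last $m$ unknowns of $\mathrm{LCP}(b,B)$ can always be set to zero. Hence $B\in Q_0$ exactly when every feasible GLCP with these $M$, $R$ and with $l=0$ is solvable.

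We prove that, for $g>1$, the exact hypothesis for the theorem of [8] is $B\in P_0\cap Q_0$. Thus for a $P_0$-matrix $M$ and any $R$, the mere existence of solutions for all feasible right-hand sides forces every stationary point to be a solution.

Section 2 contains this theorem. Section 3 extends it to approximate stationary points, and Section 4 examines other merit functions. Section 5 exhibits newly covered problems and shows that $g>1$ is needed. Section 6 concludes.

## 2 GLCP and stationary points of the merit function

Throughout Sections 2–4 we assume $g>1$ and $h\ge1$. A point $x\ge0$ is *stationary* if $\nabla f(x)\ge0$ and $x^T\nabla f(x)=0$. Write $\pi_i=z_iw_i$ and $\eta=gh(\sum_i\pi_i^g)^{h-1}$, with $\eta=g$ when $h=1$. Then

$$\frac{\partial\psi}{\partial z_i}=\eta\,\pi_i^{g-1}w_i,\qquad \frac{\partial\psi}{\partial w_i}=\eta\,\pi_i^{g-1}z_i. \tag{5}$$

Both derivatives are positive if $\pi_i>0$, and both vanish if $\pi_i=0$.

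We write $\bar\gamma$ for the complement of an index set $\gamma$ and $e^\gamma$ for its indicator vector. We use two standard facts about a $P_0$-matrix $B$ [5]:

- Every $s\ne0$ has an index $k$ with $s_k\ne0$ and $s_k(Bs)_k\ge0$.
- For $\varepsilon>0$, the matrix $B+\varepsilon\,\mathrm{Id}$ is a $P$-matrix, so every LCP with this matrix is solvable.

The first two lemmas hold for any square matrix $B\in P_0\cap Q_0$. The first says that every strongly degenerate complementary cone lies on the boundary of the cone of feasible right-hand sides. For cones of codimension one this is shown in [17], but we need all dimensions. The sign comparison that ends the proof adapts an argument of Aganagić and Cottle [1].

**Lemma 1** *Let $B\in P_0\cap Q_0$. Suppose that $d\neq0$ and $\gamma$ satisfy*

$$d\ge0,\qquad d_{\bar\gamma}=0,\qquad Bd\ge0,\qquad (Bd)_\gamma=0. \tag{6}$$

*Then there is $u\ne0$ with*

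$$u\ge0,\qquad u_{\bar\gamma}=0,\qquad B^Tu\le0,\qquad (B^Tu)_\gamma=0. \tag{7}$$

**Proof:** Fix $d$ and let $\delta$ be its support. Suppose that the conclusion fails for some set satisfying (6), and let $\gamma$ be a minimal such set.

For $k\in\gamma\setminus\delta$, the set $\gamma\setminus\{k\}$ also satisfies (6). So there is $u^k\ne0$ satisfying (7) for that set. Since $u^k$ does not satisfy (7) for $\gamma$, we have $(B^Tu^k)_k<0$. Scale $u^k$ so that $(B^Tu^k)_k=-1$.

The convex cone $\{(B\hat z)_\gamma:\hat z_{\bar\gamma}\ge0\}$ meets the open positive orthant, since otherwise a separating hyperplane would give a nonzero solution of (7). Choose $\hat z$ with $\hat z_{\bar\gamma}\ge0$ and $(B\hat z)_\gamma>0$. After multiplying $\hat z$ by a small positive number, we have $e^\gamma+\hat z\ge0$, and the vector $c=e^{\bar\gamma}-B\hat z$ satisfies

$$c_\gamma<0,\qquad c_{\bar\gamma}>0.$$

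The point $e^\gamma+\hat z$ is feasible for $\mathrm{LCP}(c-Be^\gamma,B)$, with slack $e^{\bar\gamma}$. As $B\in Q_0$, there are $z,w\ge0$ with

$$w=c+B(z-e^\gamma),\qquad z^Tw=0.$$

Let $k\in\gamma\setminus\delta$. We have $(u^k)^Tc<0$, while $B^Tu^k$ is zero on $\gamma\setminus\{k\}$ and nonpositive on $\bar\gamma$. Therefore

$$0\le (u^k)^Tw=(u^k)^Tc+(B^Tu^k)^T(z-e^\gamma)<1-z_k.$$

It follows that $s=e^\gamma+td-z$ is positive on all of $\gamma$ when $t>0$ is large. Moreover

$$Bs=c+tBd-w.$$

For $k\in\gamma$ this gives $(Bs)_k=c_k-w_k<0$. If $k\in\bar\gamma$ and $s_k\ne0$, then $s_k=-z_k<0$, so $w_k=0$ and $(Bs)_k\ge c_k>0$. Thus $s\ne0$ and $s_k(Bs)_k<0$ whenever $s_k\neq0$. This contradicts $B\in P_0$. $\square$

The next lemma supplies descent directions for $f$.

**Lemma 2** *Let $B\in P_0\cap Q_0$, and let $I$ be a nonempty index set with complement $J$. Then there is $d$ with*

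$$d_I\le0,\quad (Bd)_I\le0,\quad d_J\ge0,\quad (Bd)_J\ge0,\quad (d_I,(Bd)_I)\ne0. \tag{8}$$

**Proof:** Let $E$ be the diagonal matrix with entries $-1$ on $I$ and $1$ on $J$. Then $EBE\in P_0$, so $\mathrm{LCP}(Ee^I,\,EBE+\varepsilon\,\mathrm{Id})$ is solvable for every $\varepsilon>0$. Multiplying a solution and its slack by $E$ gives vectors $z$ and $w$, depending on $\varepsilon$, with

$$w=e^I+Bz+\varepsilon z,\qquad z_I,w_I\le0,\qquad z_J,w_J\ge0,\qquad z_kw_k=0\ \text{ for all }k. \tag{9}$$

Let $\varepsilon\to0$ along a sequence on which $\gamma=\{k\in J:z_k>0\}$ is constant. If $z$ has an accumulation point $d$, then $(Bd)_k\le-1$ for $k\in I$, and (8) holds.

Otherwise $\|z\|\to\infty$, and we may assume that $z/\|z\|\to d\ne0$. Then $w/\|z\|\to Bd$, so $d$ satisfies the four inequalities in (8). Suppose that $d_I=(Bd)_I=0$. Since $w_\gamma=0$, the pair $d,\gamma$ satisfies (6). Take $u$ from Lemma 1. By (9),

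$$0=u^Tw=u^Te^I+(B^Tu)^Tz+\varepsilon u^Tz.$$

The first term on the right is zero. The second equals $\sum_{k\in I}(B^Tu)_kz_k\ge0$. The third is positive because $z_\gamma>0$. This contradiction proves (8). $\square$

The level sets of $f$ can be unbounded. The following consequence of standard polyhedral theory replaces boundedness, for arbitrary data.

**Lemma 3** *There are a constant $C$ and a continuous map $\rho$ on the nonnegative orthant such that*

$$0\le\rho(x)\le x,\qquad A\rho(x)=Ax,\qquad \|\rho(x)\|\le C\|Ax\|.$$

*Consequently $f\le f(x)$ on the segment $[x,\rho(x)]$, the map $\rho$ sends level sets of $f$ to bounded sets, and NLP has a global minimizer.*

**Proof:** The vertices of $\{x'\ge0:Ax'=Ax\}$ are basic solutions, so their norms are at most $C\|Ax\|$ with $C$ depending only on $A$. The point $x$ is a convex combination of these vertices plus a nonnegative recession vector. Hence the polytope

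$$\Pi(x)=\{x':0\le x'\le x,\ Ax'=Ax\}$$

contains a point of norm at most $C\|Ax\|$. Let $\rho(x)$ be its point of least norm. By Hoffman's bound [11], $\Pi$ is continuous in the Hausdorff metric, so $\rho$ is continuous.

The assertion on segments holds because $\psi$ is nondecreasing in each variable. Since $Ax$ is bounded on each level set of $f$, so is $\rho$. Finally, $\rho$ turns any minimizing sequence into a bounded one. $\square$

We can now prove the main result.

**Theorem 1** *Let $g>1$ and $h\ge1$. For given $M$ and $R$, the following statements are equivalent.*

*(i) The matrix $B$ in (4) belongs to $P_0\cap Q_0$.*

*(ii) For all $l$, $N$, $S$, $q$, $p$ with $\mathcal K\ne\emptyset$, every stationary point of NLP solves the GLCP.*

*(iii) For $l=0$ and all $q$, $p$ with $\mathcal K\ne\emptyset$, every stationary point of NLP solves the GLCP.*

*Under (i), whether or not $\mathcal K$ is empty, stationary points exist, and each of them satisfies $z^Tw=0$ and minimizes $\|Ax-b\|$ over $x\ge0$.*

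**Proof:** For nonempty $I\subseteq\{1,\dots,n\}$, let $\hat I$ be the set of positions in $x$ of the variables $z_i,w_i$ with $i\in I$. Call $\Delta$ an *$I$-direction* if

$$A\Delta=0,\qquad \Delta_{\hat I}\le0,\qquad \Delta_{\hat I}\ne0,\qquad \Delta_j\ge0\ \text{ for }j\notin\hat I. \tag{10}$$

(i) $\Rightarrow$ (ii). An $I$-direction exists for every such $I$. Indeed, let $d'$ consist of the first $n$ entries of the vector in Lemma 2, and take

$$(\Delta z,\Delta w,\Delta y,\Delta v)=(d',\,Md',\,0,\,Rd').$$

Let $x$ be stationary, and suppose that $I=\{i:\pi_i>0\}$ is nonempty. An $I$-direction $\Delta$ is a feasible direction at $x$, because $x_{\hat I}>0$. By (5) and (10),

$$\nabla f(x)^T\Delta=\nabla\psi(x)^T\Delta<0,$$

which contradicts stationarity.

Hence $z^Tw=0$ and $\nabla\psi(x)=0$. So $x$ is stationary for the convex function $\|Ax-b\|^2$ and minimizes it over $x\ge 0$. If $\mathcal K\neq\emptyset$, the minimum is zero and $x$ solves the GLCP. Together with Lemma 3, this also proves the last assertion of the theorem.

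(ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i). Let $l=0$. By Lemma 3, every feasible instance has a stationary point, and hence a solution. So $B\in Q_0$. We suppose that $M\notin P_0$ and construct a counterexample to (iii) in three steps.

*Step 1: a set with no $I$-direction.* Call a nonempty set $I$ *blocked* if there is $\theta$ such that $A^T\theta$ is negative on $\hat I$ and nonnegative elsewhere. By Motzkin's theorem of the alternative, $I$ is blocked exactly when no $I$-direction exists.

Choose $\alpha$ with $\det M_{\alpha\alpha}<0$. For a positive diagonal matrix $D$, the determinant of $M+D$ is negative if $D$ is small on $\alpha$ and sufficiently large elsewhere. It is positive if $D$ is a large multiple of the identity. So $M+D$ is singular for some positive diagonal $D$.

Take $\theta'\ne0$ with $-M^T\theta'=D\theta'$. Changing its sign if necessary, assume that $\theta'$ has a negative entry. Then $A^T(\theta',0)=(D\theta',\theta',0)$, so the set $\{i:\theta'_i<0\}$ is blocked.

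*Step 2: complementary multipliers.* Let $I$ be a maximal blocked set, with witness $\theta^0$. Let $\theta$ be the vector of least norm such that $A^T\theta$ agrees with $A^T\theta^0$ on $\hat I$ and is nonnegative elsewhere. Put $c=A^T\theta$. The optimality conditions give a vector $\mu$ with

$$\theta=A\mu,\qquad \mu_j\ge0\ \text{ and }\ \mu_jc_j=0\quad\text{for }j\notin\hat I. \tag{11}$$

Keep $\mu_{\hat I}$ fixed, and choose the other entries, subject to (11), to minimize

$$\chi(\mu)=\sum_{i\notin I}(\mu_{z_i}\mu_{w_i})^2 .$$

The minimum is attained. Indeed, $\chi$ is nondecreasing in these entries, and each admissible point dominates a convex combination of vertices of the admissible polyhedron.

Suppose that $I'=\{i\notin I:\mu_{z_i}\mu_{w_i}>0\}$ is nonempty. By the maximality of $I$, there is an $(I\cup I')$-direction $\Delta$. By (11), $c$ vanishes on $\hat I'$. Hence every term of the sum $c^T\Delta=\theta^TA\Delta=0$ is nonnegative, and $\Delta_j=0$ whenever $c_j\ne0$. In particular $\Delta_{\hat I}=0$, so $\Delta_{\hat I'}\neq0$.

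Thus $\mu+t\Delta$ is admissible for small $t>0$, and $\chi$ has a negative derivative along $\Delta$. This is impossible, so $I'=\emptyset$.

*Step 3: the stationary point.* For $i\in I$ put

$$\hat\pi_i=(c_{z_i}c_{w_i})^{1/(2g-1)},\qquad \hat w_i=-c_{z_i}\hat\pi_i^{1-g},\qquad \hat z_i=-c_{w_i}\hat\pi_i^{1-g},$$

and let $\hat x$ be zero outside $\hat I$. Then $\hat x_{\hat I}>0$ and $\hat z_i\hat w_i=\hat\pi_i$. By (5), $\nabla\psi(\hat x)=-\hat\eta c$ on $\hat I$ for some $\hat\eta>0$.

For $s>0$ let $t=\frac12\hat\eta s^{2gh-1}$, and define

$$x_{\hat I}=s\hat x_{\hat I},\qquad x_j=t\mu_j\ \ (j\notin\hat I),\qquad b=A(x-t\mu).$$

Since $2gh-1>1$, we have $x-t\mu\ge0$ for small $s$. The instance with right-hand side $b$ is then feasible.

We have $Ax-b=t\theta$, so $\nabla f(x)=2tc+\nabla\psi(x)$. By Step 2, $\pi_i=0$ for $i\notin I$, and homogeneity gives $\nabla\psi(x)=s^{2gh-1}\nabla\psi(\hat x)$. Therefore $\nabla f(x)$ vanishes on $\hat I$. At every other position it equals $2tc_j\ge0$, and $x_jc_j=0$ by (11). So $x$ is stationary, although $z^Tw>0$. This contradicts (iii). $\square$

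Sign-restricted directions such as (10) also underlie the pointwise regularity conditions of [6, 14]. Lemmas 1 and 2 show that, within $P_0$, solvability alone produces such directions at every point where they are needed.

## 3 Approximate stationary points

A numerical method stops when the projected gradient is small. Its norm is

$$r(x)=\min\{\|\nabla f(x)-\nu\|:\ \nu\ge0,\ \nu^Tx=0\}. \tag{12}$$

Define

$$\pi(x)=\max_i z_iw_i,\qquad \kappa=g(h-1)+\frac{g^n}{(g-1)^{n-1}}.$$

**Theorem 2** *Let $g>1$, $h\ge1$, $B\in P_0\cap Q_0$ and $U\ge1$. There is a constant $C$, depending only on $A$, $g$, $h$ and $U$, such that for every $b$ and every $x\ge0$ with all $z_i,w_i\le U$,*

$$\pi(x)^\kappa\le C\,r(x). \tag{13}$$

*If in addition $\mathcal K\ne\emptyset$, then*

$$\|Ax-b\|\le C\big(r(x)+\pi(x)^{gh-1}\big). \tag{14}$$

*For all $n\ge1$, $g>1$ and $h\ge1$, there is an LCP matrix of order $n$ in $P_0\cap Q_0$ for which no exponent smaller than $\kappa$ gives (13) uniformly over bounded sets of feasible right-hand sides.*

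**Proof:** Write $r=r(x)$ and $\pi=\pi(x)$, and let $\nu$ attain the minimum in (12). The constants $C_1,C_2,\dots$ depend only on $A$, $g$, $h$ and $U$.

For each nonempty $I$ fix an $I$-direction of norm one. There are finitely many sets $I$, so there is $\lambda>0$ such that each of these directions has an entry at most $-\lambda$.

To prove (13), assume $\pi>0$. Number the pairs so that $\pi_1\ge\dots\ge\pi_n$, and put $\pi_{n+1}=0$. Both derivatives in (5) lie between $\eta\pi_i^g/U$ and $\eta U\pi_i^{g-1}$.

Suppose that $\pi_j>0$, and let $\Delta$ be the direction chosen for $I=\{1,\dots,j\}$. Since $\nu_{\hat I}=0$, we have $\nu^T\Delta\ge0$. Hence

$$-r\le\nabla f(x)^T\Delta=\nabla\psi(x)^T\Delta\le-\frac{\lambda\eta}{U}\pi_j^g+2nU\eta\,\pi_{j+1}^{g-1}.$$

With $\sigma=r/\eta$ and $\tau=(g-1)/g$, this yields

$$\pi_j^g\le C_1\big(\sigma+(\pi_{j+1}^g)^\tau\big),\qquad j=1,\dots,n,$$

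an inequality that is trivial when $\pi_j=0$.

If $\sigma\le1$, downward induction on $j$ gives $\pi_j^g\le C_2\sigma^{\tau^{n-j}}$. Taking $j=1$, we obtain

$$\pi^{g^n/(g-1)^{n-1}}\le C_3\,\sigma.$$

After enlarging $C_3$ this also holds for $\sigma>1$, because $\pi\le U^2$. Now (13) follows from $\eta\ge gh\,\pi^{g(h-1)}$.

For (14), put $\theta=Ax-b$. Hoffman's bound [11] gives $x^*\in\mathcal K$ with $\|x-x^*\|\le C_4\|\theta\|$. As $\nu^T(x-x^*)\le0$,

$$2\|\theta\|^2=(\nabla f(x)-\nabla\psi(x))^T(x-x^*)\le C_4\big(r+\|\nabla\psi(x)\|\big)\|\theta\|.$$

By (5), $\|\nabla\psi(x)\|\le C_5\pi^{gh-1}$. This proves (14).

For the last assertion, take $l=m=0$. Let $M$ have entries $m_{k,k+1}=-1$ and zeros elsewhere. It is strictly triangular, so it is in $P_0$. It is in $Q_0$ because feasibility forces $q\ge0$, and then $z=0$ is a solution. For $0<t<1$ set

$$z_k=1,\qquad w_k=t^{(g/(g-1))^{n-k}},\qquad q_k=w_k+z_{k+1}+\tfrac12\eta\,w_k^{g-1}\qquad(k=1,\dots,n),$$

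where $z_{n+1}=0$. These vectors $q$ are positive, hence feasible, and they are bounded independently of $t$.

The residual is $\theta_k=-\frac12\eta w_k^{g-1}$, so $\partial f/\partial w_k=0$ for all $k$. For $k\ge2$,

$$\frac{\partial f}{\partial z_k}=\eta\,(w_k^g-w_{k-1}^{g-1})=0.$$

Therefore

$$r=\frac{\partial f}{\partial z_1}=\eta w_1^g\le gh\,n^{h-1}t^\kappa,$$

while $\pi=t$. Letting $t\to0$ excludes every smaller exponent. $\square$

Theorem 2 distinguishes between merit functions that Theorem 1 treats alike. The natural merit function has $\kappa=2^n$. For $n\ge2$, differentiation shows that $\kappa$ is smallest at $g=n$, $h=1$, where

$$\kappa=n\Big(1+\frac1{n-1}\Big)^{n-1}<\mathrm e\,n .$$

So this choice reduces the worst-case exponent from exponential to linear in $n$.

## 4 Application to other merit functions

One might hope to go beyond $P_0\cap Q_0$ by changing the function. By a *merit function* for a GLCP we mean a continuously differentiable function $\varphi\ge0$ on a nonempty closed convex set $X$, of any finite dimension, whose zero set is mapped continuously onto the solution set of the GLCP.

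Say that $\varphi$ has *reducible level sets* if there is a continuous map $\rho:X\to X$ that sends each level set to a bounded set and satisfies $\varphi\le\varphi(x)$ on every segment $[x,\rho(x)]$. Every function with bounded level sets has this property. By Lemma 3, so does $f$.

A matrix is *fully semimonotone* if, for each of its principal pivotal transforms, every LCP with a positive right-hand side has only the zero solution [5]. Stone's conjecture, proved in the preprint [17], states that every fully semimonotone $Q_0$-matrix is in $P_0$. The next theorem is the only result of this paper that relies on it.

**Theorem 3** *If $B\notin P_0\cap Q_0$, then there is a feasible GLCP with the given $M$, $R$ and with $l=0$ for which every merit function with reducible level sets has a stationary point of positive value.*

**Proof:** Let $\varphi$ have reducible level sets and vanish at all its stationary points. We first show, by a deformation argument of mountain pass type, that its zero set $Z$ is nonempty and connected. As in Lemma 3, $\varphi$ has a minimizer, so $Z\ne\emptyset$.

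Let $s(x)=\mathrm{proj}_X(x-\nabla\varphi(x))-x$. This continuous map vanishes exactly on $Z$, and $\nabla\varphi(x)^Ts(x)\le-\|s(x)\|^2$. Each point of $X\setminus Z$ therefore has a neighbourhood on which all steps along $s$ below some positive length decrease $\varphi$. A partition of unity gives a continuous function $t:X\setminus Z\to(0,1]$ with

$$\varphi(x+t(x)s(x))<\varphi(x).$$

Define $T(x)=\rho(x+t(x)s(x))$ outside $Z$, and $T=\rho$ on $Z$. Then $T$ is continuous and strictly decreases $\varphi$ outside $Z$.

Suppose that $Z$ is the disjoint union of nonempty closed sets $Z_1$ and $Z_2$. For $x\in Z$ the segment $[x,\rho(x)]$ lies in $Z$, so $T(Z_i)\subseteq Z_i$. Join $Z_1$ to $Z_2$ by a segment $\Gamma$. Let $L$ be a level set containing $\Gamma$, and let $Y$ be the closure of $\rho(L)$. Then $Y$ is compact and $T(L)\subseteq Y\subseteq L$.

For $x\in Y$, any accumulation point $\bar x$ of the sequence $T^k(x)$ satisfies $\varphi(T(\bar x))=\varphi(\bar x)$, and so lies in $Z$. Thus $\varphi\circ T^k$ decreases to zero on $Y$, uniformly by Dini's theorem.

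For $k\ge1$, the connected set $T^k(\Gamma)\subseteq T^{k-1}(Y)$ meets both $Z_1$ and $Z_2$. It therefore contains a point equidistant from them. An accumulation point of these points lies in $Z$ and is equidistant from $Z_1$ and $Z_2$, which is impossible. Hence $Z$ is connected.

Now suppose that every feasible instance with $l=0$ has such a merit function. Then all these instances have nonempty connected solution sets, so $B\in Q_0$. The solution sets of $\mathrm{LCP}(b,B)$ are also connected, because the last $m$ unknowns can be scaled down to zero within them.

As observed by Jones and Gowda [12], this makes $B$ fully semimonotone: in any principal pivotal transform, the zero solution for a positive right-hand side is isolated, and therefore unique. By [17], $B\in P_0$. This proves the contrapositive of the theorem. $\square$

## 5 Application to the LCP and to coupled constraints

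For $l=m=0$ and $g>1$, Theorem 1 says that the stationary points of (3) solve every feasible $\mathrm{LCP}(q,M)$ if and only if $M\in P_0\cap Q_0$. The same condition governs the GLCP with $R=0$. The following three families are covered by Theorems 1 and 2, and none is contained in the setting of [8].

i) *$R=0$ and $M\in P_0\cap R_0$.* Here $R_0$ means that $\mathrm{LCP}(0,M)$ has only the zero solution. Every LCP with such a matrix is solvable [1]. An example is

$$M=\begin{bmatrix}0&1&1\\0&1&0\\-1&0&1\end{bmatrix}.$$

Its principal minors are all $0$ or $1$, and the homogeneous LCP successively forces $z_2=0$, $z_3=0$ and $z_1=0$. It is not RS, since for $\theta=(-2,1,0)$ the products $\theta_i(M^T\theta)_i$ are $0,-1,0$.

ii) *$R=0$ and $M\in P_0$ with nonpositive off-diagonal entries.* Every matrix with nonpositive off-diagonal entries is in $Q_0$ [5]. For $n\ge2$, the matrix in the proof of Theorem 2 is an example that is not RS.

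iii) *$M$ as in ii) and any $R\le0$.* Then $B$ has nonpositive off-diagonal entries, so $B\in P_0\cap Q_0$.

Coupled problems such as iii) also lie outside the extended row sufficiency of [10]. For $l=0$, that condition requires that $\theta''\ge0$ and $\theta'_i(M^T\theta'+R^T\theta'')_i\le0$ for all $i$ force all these products to vanish. It fails whenever some $r_{jk}\ne0$. To see this, take $\theta''=e^{\{j\}}$ and $\theta'=-t\,r_{jk}e^{\{k\}}$ with $t>0$ small.

Finally, Theorem 1 does not extend to $g=1$, $h>1$, a case that [8] covers for RS matrices. Take

$$M=\begin{bmatrix}0&-1\\0&0\end{bmatrix}\in P_0\cap Q_0,\qquad q=\Big(1+\frac h2\Big)\begin{bmatrix}1\\1\end{bmatrix}.$$

This LCP is solved by $z=0$. At $z=(1,1)$, $w=(0,1)$, however, we have $w-q-Mz=-\frac h2(1,1)$ and $z^Tw=1$. The gradient of $\|w-q-Mz\|^2+(z^Tw)^h$ vanishes at this point, which is not a solution.

## 6 Conclusions

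For $g>1$, the assumptions of [8] that $M$ is row sufficient and $R=0$ can be replaced by the single condition $B\in P_0\cap Q_0$. This condition is necessary if all feasible right-hand sides are to be covered, and it remains necessary for any merit function with reducible level sets.

On bounded sets, approximate stationary points of feasible problems in this class are approximate solutions. For $n\ge2$, the best worst-case exponent in (13) is obtained at $g=n$, $h=1$. These results give no polynomial bound on the work needed to find a stationary point, and it remains to be tested whether large values of $g$ help in computation.
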